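# A $\kappa^{3/5}$ Worst-Case Lower Bound for Adaptive-SGD with Fixed Momentum on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahamou and Goldfarb replace the learning rate of SGD with momentum by a step computed from the slope and the curvature along the momentum buffer. We study the worst case of this method on strongly convex quadratics with large condition number $\kappa$, using exact gradients and curvature. A tuned constant learning rate and momentum need $O(\sqrt\kappa)$ iterations per digit of accuracy on this class.

We show that the adaptive step needs $\Omega(\kappa^{3/5})$ iterations per digit at high accuracy, for every fixed momentum parameter and every curvature tolerance up to the default $0.01$. At Polyak's momentum parameter it needs $\Omega(\kappa^{2/3})$. The examples have three variables and specially chosen starting points.

In the limiting case where the step is an exact line search, we also prove that momentum $1-\kappa^{-3/7}$ gives $O(\kappa^{6/7})$ iterations per digit, from every starting point and in every dimension. The best exponent for fixed momentum with exact line search therefore lies strictly between those of conjugate gradients and steepest descent. We do not determine its value.

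## 1. Introduction

We consider the minimization over $x\in\mathbb R^d$ of
$$
F(x)=\tfrac12x^THx,\qquad I\preceq H\preceq\kappa I. \tag{1}
$$
This is the standard model for the benefit of momentum. Gradient descent needs order $\kappa$ iterations per digit on (1). The heavy-ball method needs order $\sqrt\kappa$, provided that its learning rate and momentum parameter are both tuned.

Bahamou and Goldfarb (2019) propose to compute the learning rate from one Hessian-vector product per iteration. Without momentum, their Theorem 2 gives a contraction factor that is at best $1-1/\kappa$. Their Algorithm 4, Ada-SGD with momentum, applies the same step to a buffer with a fixed momentum parameter. They report that it finds nearly optimal learning rates in experiments, and they leave its convergence theory open.

We ask how far momentum can improve their guarantee. Can the adaptive step keep the $\sqrt\kappa$ rate of a tuned learning rate, at least on (1) and without sampling error? We show that it cannot, however the momentum parameter is chosen.

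## 2. Related work

The step size comes from self-concordant optimization (Tran-Dinh et al., 2015; Gao and Goldfarb, 2019). Near the minimizer of a quadratic it is a slightly shortened exact line search. Without momentum, the worst case of exact line search has order $\kappa$ (Akaike, 1959; de Klerk et al., 2017).

On quadratics, order $\sqrt\kappa$ is attained when both parameters are tuned constants (Polyak, 1964). It is also attained when both are adapted, as in conjugate gradients (Hestenes and Stiefel, 1952) and the method of Goujaud et al. (2022). We study the mixed case, in which only the learning rate adapts. For this case we know of no earlier lower bound, valid for all momentum parameters, above the general $\Omega(\sqrt\kappa)$ bound of Nemirovski and Yudin (1983). We also know of no earlier upper bound of order below $\kappa$.

Other non-acceleration results for momentum use predetermined parameters and non-quadratic objectives (Goujaud et al., 2023; Hernanz, 2026; Ma and Zhang, 2026). Wu et al. (2018) show that greedy parameter choices can be poor on quadratics with gradient noise. Our examples are quadratic and have no noise.

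The closest mechanism is the one described by Powell (1977) for the Fletcher–Reeves method, where a long direction nearly orthogonal to the gradient produces many small steps. Kuruzov et al. (2026) show that memory acquired outside a quadratic region can keep a subspace method slow. In our setting the buffer starts empty and forgets geometrically, so the quadratic itself must create and replenish the bad direction.

Our construction uses the standard dynamical tools of covering intervals and invariant cones (Moser, 1973; Zgliczyński, 2009). The quantity behind our upper bound is modelled on Joachimsthal's integral for geodesics on an ellipsoid. All the proofs are self-contained.

## 3. Our contributions

Let $\beta$ be the momentum parameter and $T=1/(1-\beta)$. All results concern (1) with exact gradients and curvature.

- For curvature tolerance $\varepsilon\le0.01$ and large $\kappa$, the worst-case number of iterations per digit at high accuracy is
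$$
\Omega\big(\kappa/T+\kappa^{1/3}T^{2/3}+T\big).
$$
A tuned constant learning rate with the same $\beta$ achieves $O(\kappa/T+T)$. The middle term is thus a cost of the adaptive step.

- The lower bound is $\Omega(\kappa^{3/5})$ for every $\beta$. It holds in dimension three, where conjugate gradients terminates in three steps.

- For exact line search we prove the dimension-free upper bound $O(\kappa T^{-1/3}+\kappa^{1/2}T^{5/6}+T)$. It is $O(\kappa^{6/7})$ at $T=\kappa^{3/7}$.

## 4. The Worst Case of Adaptive-SGD with Momentum

### 4.1 Definitions and notation

Fix $\beta\in[0,1)$ and put $a=1-\beta$, $T=1/a$ and $\theta=1-\varepsilon$. Starting from $v_{-1}=0$, the method computes
$$
g_k=Hx_k,\qquad v_k=\beta v_{k-1}+g_k,\qquad x_{k+1}=x_k-t_kv_k .
$$
It stops if $g_k=0$. With $\rho_k=g_k^Tv_k$ and $\delta_k^2=v_k^THv_k$, the step of Bahamou and Goldfarb is
$$
t_k=\frac{\theta\rho_k}{\delta_k^2}\cdot\frac1{1+\sqrt\theta\,\rho_k/\delta_k}. \tag{2}
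$$
The second factor tends to one near the minimizer, because $\rho_k/\delta_k\le\sqrt{2F(x_k)}$. Removing it gives the *undamped* step
$$
t_k=\theta\rho_k/\delta_k^2, \tag{3}
$$
which is exact line search when $\varepsilon=0$.

Both steps give $g_{k+1}^Tv_k\ge0$, by induction. Hence $\rho_k\ge\|g_k\|^2$, the steps are well defined and positive, and $F$ decreases.

### 4.2 Assumptions

1. **Objective.** $F$ is given by (1).
2. **Sampling.** Gradients and Hessian-vector products are exact.
3. **Tolerance.** $0\le\varepsilon\le0.01$.

Quadratics are self-concordant, and exact data pass the acute-angle and curvature tests. These problems therefore satisfy the hypotheses of Bahamou and Goldfarb, whose experiments use $\varepsilon=0.01$.

### 4.3 Analysis

We describe the three examples here and prove their properties in the Appendix. Below, $\eta$ is a sufficiently small absolute constant and $\kappa\ge\kappa_0(\eta)$. The positive constants $c,C$ depend only on $\eta$. Each lemma assumes Assumptions 1–3 and step (3), and asserts the existence of $H=\operatorname{diag}(1,\lambda,\kappa)$ and $x_0\ne0$ for which the stated bound holds for all $n$.

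For small momentum, the third coordinate can alternate in sign forever and keep every step of size $O(1/\kappa)$.

**Lemma 1.** *If $T\le\eta^{-3}\kappa^{2/5}$, one can have $F(x_n)\ge c\,e^{-CnT/\kappa}F(x_0)$.*

The main example is for intermediate momentum. In the first two coordinates, the buffer is long and almost orthogonal to the gradient. The iterate then travels around a level ellipse and makes little progress. This motion would normally end as the buffer decays.

The third coordinate prevents the decay. It is usually negligible, but near the ends of the long axis of the ellipse it becomes large for a while. The step size then collapses, the iterate almost stops, and nearly equal gradients accumulate in the buffer. A relative gain $u$ in the squared length of the buffer costs a relative decrease of only $O(u/\lambda)$ in the objective. Compensating for the decay therefore costs $O(1/(\lambda T))$ per iteration. The construction needs $\kappa$ of order $\lambda^3T$.

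**Lemma 2.** *If $\eta^{-3}\kappa^{2/5}<T\le\eta^9\kappa$, one can have*
$$
F(x_n)\ge\frac c\kappa\exp\Big(-\frac{Cn}{\kappa^{1/3}T^{2/3}}\Big)F(x_0).
$$

For very large momentum, the motion around the ellipse sustains itself.

**Lemma 3.** *If $T>\eta^9\kappa$, one can have $F(x_n)\ge(c/T)e^{-Cn/T}F(x_0)$.*

### 4.4 Lower bound theorem

**Theorem 1.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let Assumptions 1–3 hold, let $\kappa\ge\kappa_0$ and $\beta\in[0,1)$, and put*
$$
L=\kappa/T+\kappa^{1/3}T^{2/3}+T\ \ge\ \kappa^{3/5}.
$$
*There are a quadratic on $\mathbb R^3$ with condition number $\kappa$ and a point $x_0\ne0$ such that step (3) gives*
$$
F(x_n)\ge\frac c{\kappa+T}\,e^{-Cn/L}F(x_0)\qquad\text{for all }n\ge0.
$$
*For each $n$, the same inequality holds for step (2) when $x_0$ is replaced by any sufficiently small positive multiple of it.*

For comparison, take the constant step $t=(1+\sqrt\beta)^2/\kappa$. The characteristic roots for an eigenvalue $\mu$ satisfy $(1-z)(1-\beta/z)=t\mu$, so their moduli are at most $\max\{\sqrt\beta,1-T/\kappa\}$. Asymptotically this is $O(T+\kappa/T)$ iterations per digit. At $T\asymp\sqrt\kappa$ it is $O(\sqrt\kappa)$, whereas $L\asymp\kappa^{2/3}$.

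### 4.5 Convergence theorem

For exact line search, the exponent $3/5$ cannot be raised to $1$. The key is a quantity whose growth is limited by the decrease in $F$.

**Lemma 4.** *Let $0\prec H\preceq I$ and use step (3) with $\varepsilon=0$. Put*
$$
G_k=\|g_k\|^2,\qquad D_k=2F(x_k)-2F(x_{k+1}),\qquad J_k=\beta G_k\,v_{k-1}^THv_k .
$$
*Then $J_{k+1}\le\beta(J_k+G_kD_k/8)$. Moreover, either $G_k\le4D_k$ or $G_k^3\le2J_kD_k$.*

**Theorem 2.** *Let Assumptions 1–2 hold and use step (3) with $\varepsilon=0$. For every dimension, every $x_0$ and every $\beta\in[0,1)$,*
$$
F(x_n)\le2\Big(1+\frac1{28U}\Big)^{-n}F(x_0),\qquad U=\kappa T^{-1/3}+\kappa^{1/2}T^{5/6}+T .
$$
*For $\beta=1-\kappa^{-3/7}$ we have $U\le3\kappa^{6/7}$.*

## 5. Practical considerations

Theorem 1 limits what can be guaranteed, and it does not describe typical runs. The orbit in Lemma 2 is unstable, and we make no claim about random starting points or floating-point arithmetic. The constants are not optimized. For a fixed value such as $\beta=0.9$, both the adaptive and the tuned step have order $\kappa$. The separation appears when the momentum grows with the condition number, as acceleration requires.

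## 6. Conclusion

In the worst case, the curvature-adaptive step with fixed momentum is polynomially slower than tuned heavy-ball, even on noiseless quadratics in three variables. For exact line search, the best exponent lies in $[3/5,6/7]$. Its exact value remains open, as does an extension of Theorem 2 to step (2) and to sampled gradients.

---

# Supplementary material

**Outline.** Appendix A proves the lower bounds. Appendix B proves the upper bound.

## Appendix A. Proofs of the lower bounds

**Notation.**

- We often omit the index $k$. A prime means index $k+1$, and a subscript $-$ means index $k-1$.
- The third coordinates of the gradient and the buffer are $h$ and $w$, so $h=w-\beta w_-$. The letters $g,v$ now denote only the remaining coordinates.
- Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute and **do not depend on $\eta$**. We take $\eta$ small and then $\kappa$ large.

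We repeatedly use one fact. If a continuous function on a compact interval takes a value $\le p$ and a value $\ge q>p$, then it maps some compact subinterval onto $[p,q]$.

### A.1 Proof of Lemma 1

Take $\lambda=1$ and set the second coordinate to zero, so that $g,v$ are scalars. Let $g_0=v_0=1$, and treat $h_0$ as a parameter. Note that $T^2/\kappa\to0$ as $\kappa\to\infty$. Define
$$
\pi_k=\Big(\sum_{i=0}^k\beta^i\Big)^{-1},\qquad u_k=\frac{\pi_kv_k}{g_k},\qquad S_k=v_k\sqrt{\pi_k},\qquad \xi_k=\frac{(-1)^kw_k}{S_k},
$$
and let $\alpha=(1-0.8\beta-2\varepsilon)/3\in[0.06,1/3]$.

We construct nested compact intervals of $h_0$ such that $\xi_k$ maps the $k$-th interval onto $[\alpha,3]$. We also maintain $g_k>0$, $1\le u_k\le2$ and $S_{k-1}\le1.01S_k$. This starts with $\xi_0=h_0$ and $S_{-1}=\xi_{-1}=0$.

At step $k$ we have $gv=S^2/u$, so
$$
0<t\le\frac{gv+hw}{\kappa w^2}\lesssim\frac1\kappa .
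$$
Since $v/g\le2T$, it follows that $1\le g/g'\le1+O(T/\kappa)$. Next,
$$
u'=\pi'+(1-\pi')\frac g{g'}u,\qquad 0\le1-\pi'\le\beta .
$$
Thus $0\le u'-1\le\beta(u-1+O(T/\kappa))$, and iteration gives $u'-1=O(\beta T^2/\kappa)$. Since $1/(1+\beta)\le\pi'/\pi\le1$,
$$
\frac S{S'}=\frac{ug}{u'g'}\sqrt{\pi'/\pi}\in[0.69,1.01].
$$

Step (3) means that $g'v+h'w=\varepsilon(gv+hw)$. Together with $w'=\beta w+h'$, this gives
$$
\xi'=c_0/\xi-c_1\xi-c_2\xi_-,
$$
where
$$
c_0=\frac{1-\varepsilon g/g'}{u'}\sqrt{\pi'/\pi},\qquad c_1=(\beta+\varepsilon)\frac S{S'},\qquad c_2=\varepsilon\beta\frac{S_-}{S'} .
$$
The estimates above give $1-0.6\beta-1.1\varepsilon\le c_0\le1$ and $0\le c_2\le0.011\beta$.

At $\xi=\alpha$ we get $\alpha\xi'\ge c_0-c_1/9-c_2\ge3\alpha$, so $\xi'\ge3$. At $\xi=3$ we get $3\xi'\le1-9c_1\le3\alpha$, so $\xi'\le\alpha$. The next interval therefore exists.

For $h_0$ in the intersection, $2F(x_n)\ge g_n^2\ge e^{-O(nT/\kappa)}$, while $2F(x_0)\le10$. ∎

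### A.2 The motion in the first two coordinates

Choose
$$
\begin{aligned}
\lambda&=\eta^2(\kappa/T)^{1/3},& P&=\lambda\sqrt T/\eta&&\text{for Lemma 2},\\
\lambda&=1/\eta,& P&=\sqrt{\eta T/8}&&\text{for Lemma 3}.
\end{aligned}
$$
In both cases $P\to\infty$ as $\kappa\to\infty$, and
$$
1/\eta\le\lambda\le\eta P,\qquad aP\le\eta^3. \tag{4}
$$
For Lemma 2 we also have
$$
\kappa=\lambda P^2/\eta^4,\qquad\lambda^2/P^2=\eta^2a. \tag{5}
$$

Let $B=\operatorname{diag}(1,\lambda)$ and $\|y\|_B^2=y^TBy$. For $g,v\in\mathbb R^2$ put
$$
G=\|g\|^2,\quad E=g^TB^{-1}g,\quad N=\|v\|^2,\quad A=\|v\|_B^2,\quad r=g^Tv,\quad R=N/E,\quad\sigma=tA .
$$
Then $E\le2F$, $E\le G\le\lambda E$ and $N\le A\le\lambda N$. The iteration gives
$$
\begin{gathered}
g'=g-(\sigma/A)Bv,\qquad \|g'-g\|\le\sigma\sqrt{\lambda/A},\qquad g'^Tv=r-\sigma,\\
r'=\beta(r-\sigma)+G',\qquad N'=\beta^2N+2\beta(r-\sigma)+G',\qquad E'=E-\sigma(2r-\sigma)/A .
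\end{gathered}\tag{6}
$$

In this subsection we regard $\sigma\ge0$ as an input. Call a step

- *passive* if $|\sigma-\theta r|\le\eta^3\min(E,1)$;
- *active* if $\sigma\le\eta^3\min(E,1)$.

We start from $g_0=v_0=(1,P)$. Superscripts $(1),(2)$ denote coordinates. All the arguments run forward in time, so they also apply to any finite initial part of the motions described.

**Lemma A1 (start-up).** *Suppose that the first $k_0=\lceil\ln P\rceil$ steps are passive. For $k\le k_0$ we have $N\asymp P^2$, $A\asymp\lambda P^2$, $E\ge1/4$ and $r\ge(1-\eta)G$. At time $k_0$,*
$$
E=1+O(\eta),\qquad r\le2G,\qquad 0.9P^2\le R\le1.1P^2 .
$$

*Proof.* We show by induction that
$$
\tfrac12\le g_k^{(1)}\le1,\qquad|v_k^{(2)}/P-1|\le0.02,\qquad(1-\eta)G_k\le r_k\le50^{-k}P^2+3 .
$$
Assume this through time $k<k_0$. Then $0<v_i^{(1)}\le i+1$, $A_i\asymp\lambda P^2$ and $\sigma_i\le2r_i$ for $i\le k$. Hence
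$$
0\le1-g^{(1)}_{k+1}=\sum_{i\le k}\sigma_iv_i^{(1)}/A_i\lesssim1/\lambda\le\eta .
$$
From $g'^Tv=r-\sigma$ we obtain
$$
|g_{k+1}^{(2)}|\le\frac{\varepsilon r_k+k+2}{0.98P}. \tag{7}
$$
Thus $\sum_{i\le k}|g_{i+1}^{(2)}|\le0.011P$. Since $\beta^{k_0}\ge1-\eta^3$, the bound on $v^{(2)}$ persists.

Inequality (7) also gives $G'\le1.1+0.001r$. By (6), $G'-\eta^3\le r'\le r/50+2$, which closes the induction.

Finally, $r_{k_0-1}\le4$. So (7) gives $g^{(2)}_{k_0}=O(k_0/P)$, and (6) gives $r_{k_0}\le G_{k_0}+0.05$. The claims follow. ∎

**Lemma A2 (one passive step).** *Suppose that $(1-\eta)G\le r\le2G$ and $R\ge P^2/2$. Then*
$$
A=(1+O(\eta))\lambda NE/G. \tag{8}
$$
*After a passive step, $\|g'-g\|\lesssim\eta\sqrt G$, $A'=(1+O(\eta))A$ and $(1-\eta)G'\le r'\le2G'$. Moreover,*
$$
\beta^2N\le N'\le\beta^2N+2G,\qquad\frac1{2\lambda R}\le1-\frac{E'}E\lesssim\min\Big(\lambda t,\frac{\lambda^2}R\Big). \tag{9}
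$$

*Proof.* Write $v=(r/G)g+v^\perp$ with $v^\perp\perp g$. In two dimensions,
$$
\|v^\perp\|_B^2=(N-r^2/G)\lambda E/G .
$$
We have $\|(r/G)g\|_B\le2\sqrt{\lambda G}$, $G/\sqrt{NE}\le\lambda/\sqrt R\lesssim\eta$ and $r^2/G\lesssim\eta N$. These prove (8) and $\lambda G\lesssim\eta^2A$.

The bound on $g'-g$ now follows from (6). Also, $\|v'-v\|_B\le a\sqrt A+\sqrt{\lambda G'}\lesssim\eta\sqrt A$. The bounds on $r'$ and $N'$ follow from $-\eta^3G\le r-\sigma\le0.03G$.

Lastly, $0.99r^2\le\sigma(2r-\sigma)\le r^2$. Therefore
$$
\frac{E^2}{2\lambda N}\le E-E'\le\min(4tG,\,4G^2/A).
$$
Now use (8) and $G\le\lambda E$. ∎

**Proof of Lemma 3.** Set the third coordinate to zero. Then $\sigma=\theta r$, so every step is passive. By (9),
$$
R'\ge\frac{\beta^2R}{1-1/(2\lambda R)} .
$$
The right side is at least $R$ when $R\le T/(4\lambda)=2P^2$, and it is at least $P^2$ otherwise. So $R\ge0.9P^2$ from time $k_0$ on. Each later step reduces $E$ by a fraction $O(\lambda^2/P^2)=O(1/(\eta^3T))$. Since $2F(x_0)=1+P^2/\lambda\le T$, the lemma follows. ∎

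From now on we use the parameters of Lemma 2. Let $\ell=\lceil\eta P\rceil$. A *block* consists of one passive step, then $\ell$ active steps, then $\ell$ passive steps.

**Lemma A3 (one block).** *Suppose that a block starts with*
$$
(1-\eta)G\le r\le2G,\qquad G\le3E,\qquad P^2/2\le R\le3P^2 .
$$
*Throughout the block, $G,A,N,E$ stay within a factor $1+O(\eta)$ of their starting values, $E$ does not increase, and $(1-\eta)G\le r\lesssim\ell G$. At its end, $r\le2G$, the ratio $R$ has grown by a factor at least $1+\eta^2/10$, and $E$ has lost a fraction $O(\eta^2/\lambda)$.*

*Proof.* Mark starting values by $*$. We have $G_*/N_*\asymp P^{-2}$, and (8) gives $A_*\asymp\lambda N_*$.

Suppose that so far $G,A,N$ are within a factor $2$ of their starting values and $r\ge(1-\eta)G$. Then $0\le\sigma\le2r$, so $E$ does not increase. Since $r'\le r+G'$, we have $r\lesssim\ell G_*$.

Active steps have $\sigma\le\eta^3G_*$, and passive steps have
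$$
r'\le r/100+G'+\eta^3E. \tag{10}
$$
Hence the sum of the values of $\sigma$, up to and including the current step, is $O(\ell G_*)$. It follows that
$$
\|g'-g_*\|\lesssim\frac{\ell G_*}{\sqrt{N_*}}\lesssim\eta\sqrt{G_*},\qquad
\|v'-v_*\|\lesssim\ell\big(a\sqrt{N_*}+\sqrt{G_*}\big)\lesssim\eta\sqrt{N_*}.
$$
So $G',N',A'$ are within a factor $1+O(\eta)$ of their starting values. Also $r'\ge G'-\eta^3E\ge(1-\eta)G'$. This closes the induction.

The total loss in $E$ is at most
$$
\sum2\sigma r/A\lesssim\ell^2G_*^2/(\lambda N_*)\lesssim\eta^2E_*/\lambda .
$$
Applying (10) to the last $\ell$ steps gives $r\le2G$ at the end.

In active steps, $r'\ge\beta r+0.9G_*$. Since $a\ell\lesssim\eta^4$, the $j$-th active step has $r-\sigma\ge0.8jG_*$. In every step, $2\beta(r-\sigma)+G'\ge0$. By (6), the final value of $N$ is therefore at least
$$
\beta^{4\ell+2}(N_*+0.7\ell^2G_*)\ge(1-O(\eta^4))(1+0.7\eta^2/3)N_*\ge(1+\eta^2/10)N_* .\qquad∎
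$$

After time $k_0$ we divide time into blocks and single passive steps, which we call *free*. At each *decision time* we choose one of the two. We require:

> **(S)** A block starts whenever $G\le2E$ and $R\le P^2$. A block starts only if $G\le3E$ and $R\le3P^2$.

**Lemma A4 (the whole motion).** *Suppose that the start-up steps are passive and (S) is obeyed. Then $E_n\ge\exp(-O(1+an/\lambda))$. At every step,*
$$
r\ge(1-\eta)G,\quad\lambda r^2\lesssim AG,\quad A/\kappa\lesssim\eta^4\min(E,1),\quad A'\asymp A,\quad G'\lesssim G. \tag{11}
$$
*At every step of a block,*
$$
\lambda r^2\lesssim\eta^2AG,\qquad G'/G=1+O(\eta),\qquad A'/A=1+O(\eta). \tag{12}
$$

*Proof.* **The range of $R$.** We show by induction that $P^2/2\le R\le4P^2$ from time $k_0$ on. By (5) and (9), a free step satisfies
$$
\beta^2\le N'/N\le1,\qquad\beta^2\le R'/R\le1,\qquad E'/E=1-O(\eta^2a).
$$
The upper bound on $R$ thus follows from (S) and Lemma A3.

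Consider consecutive free steps that start with $R\le P^2$. By (S), each has $G>2E$. Therefore
$$
|g^{(2)}|^2\ge G-E>G/2>E\ge N/P^2 .
$$
Since $\|g'-g\|\lesssim\eta\sqrt G$, the sign of $g^{(2)}$ is constant during these steps. Over $3P$ of them, $N$ stays within a factor $1-O(\eta^3)$ of its first value $N_*$. The increments $v'^{(2)}-v^{(2)}=g'^{(2)}-av^{(2)}$ then have a common sign and size at least $0.9\sqrt{N_*}/P$. As $|v^{(2)}|\le\sqrt{N_*}$, there are at most $3P$ such steps.

A run of free steps that starts with $R\ge0.8P^2$ consequently keeps $R\ge(1-O(\eta^3))\,0.8P^2$. The following block restores $R\ge0.8P^2$. This proves the lower bound on $R$. Statements (11) and (12) now follow from Lemmas A1–A3, (5) and (6), using $r^2\le GN$ during start-up.

**The loss in blocks.** Let $m$ blocks be completed by time $n$. Each increases $\ln R$ by at least $\eta^2/20$, and each free step decreases it by at most $3a$. Hence $m\lesssim(1+an)/\eta^2$. The blocks, including an unfinished one, decrease $\ln E$ by $O((1+an)/\lambda)$ in total.

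**The loss in free steps.** Let $Y=g^TB^{-1}v/\sqrt{EN}\in[-1,1]$. From $g'^TB^{-1}v'=\beta(g^TB^{-1}v-tN)+E'$ we get
$$
Y'=q\,(Y-t\sqrt R)+\frac1{\sqrt{R'}},\qquad q=\beta\sqrt{\frac{EN}{E'N'}}=1+O(a).
$$
Since $a\le1/P$, this says that $qt\sqrt R=Y-Y'+O(1/P)$. A run of $j$ free steps thus has $\sum t\lesssim1/P+j/P^2$.

There are at most $1+n/\ell$ runs. By (9) and (5), together they decrease $\ln E$ by
$$
O\Big(\frac\lambda P+\frac{\lambda n}{\eta P^2}\Big)=O(1+an/\lambda).\qquad∎
$$

### A.3 Proof of Lemma 2

We show that a suitable value of $s=h_0=w_0$ makes the actual iteration satisfy the hypotheses of Lemma A4.

Put $d=\sqrt{A/\kappa}$. By (11), $d^2\lesssim\eta^4\min(E,1)$ and $d^2\lesssim\eta^4\min(G,G')$. Step (3) is $t=\theta(r+hw)/(A+\kappa w^2)$, so
$$
w'=\beta w+h-\frac{\theta(r+hw)w}{d^2+w^2},\qquad\sigma=\frac{\theta(r+hw)d^2}{d^2+w^2}. \tag{13}
$$

A dot denotes differentiation in $s$. Define
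$$
b=\frac{\|\dot g\|}{\sqrt G}+\frac{\|\dot v\|_B}{\sqrt A}+\frac{|\dot r|}{100\,G}.
$$
Then $|\dot d|\le bd$. Differentiating (6) and $v'=\beta v+g'$ gives
$$
\begin{aligned}
\|\dot g'\|&\le\|\dot g\|+\sqrt{\lambda/A}\,(|\dot\sigma|+3\sigma b),\\
\|\dot v'\|_B&\le\|\dot v\|_B+\sqrt\lambda\,\|\dot g'\|,\\
|\dot r'|&\le|\dot r|+|\dot\sigma|+2\sqrt{G'}\,\|\dot g'\| .
\end{aligned}\tag{14}
$$

We construct nested compact intervals $I_k$, and one schedule of steps common to all $s\in I_k$, with these properties.

- **(a)** The steps before $k$ are passive or active as scheduled, and (S) has been obeyed.
- **(b)** If step $k$ is scheduled to be passive, $w/d$ maps $I_k$ onto $[-\frac12,\frac12]$. If it is scheduled to be active, one of $\pm w/\sqrt r$ maps $I_k$ onto $[\frac14,2]$.
- **(c)** $|w_-|\le3\sqrt r$.
- **(d)** $\dot w\ne0$, $\ |\dot w_-|\le|\dot w|$, and $b\le\eta|\dot w|/\sqrt G$.

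They hold on $I_0=[-d_0/2,d_0/2]$, where $b=0$ and $w_{-1}=0$. Assume them at time $k$. In particular $|h|\lesssim\sqrt r$.

**Making a common decision.** Suppose that $k$ is a decision time. Step $k$ is passive under either choice. We start a block exactly when *some* $s\in I_k$ has $G\le2E$ and $R\le P^2$. We must check the second half of (S) on all of $I_k$.

Let $\bar G=\max_{I_k}G$. By (d), $w$ is monotone, so (b) gives $\int_{I_k}|\dot w|\lesssim\eta^2\sqrt{\bar G}$. Hence $\int_{I_k}\|\dot g\|\lesssim\eta^3\sqrt{\bar G}$. It follows that $G$ varies by a factor $1+O(\eta^3)$ and that $\int_{I_k}b\lesssim\eta^3$. So $A$ also varies by such a factor.

If one parameter has $G\le2E$ and $R\le P^2$, the bound on $\int\|\dot g\|$ shows that $E$ varies by such a factor too. That parameter has $A\le\lambda P^2E$. Thus $G\le2.1E$ and $A\le1.1\lambda P^2E$ on all of $I_k$. By (8), $R\le3P^2$ there, as required.

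**A passive step.** At $w=\pm d/2$, (13) gives
$$
w'=\mp\frac{2\theta r}{5d}+O(\sqrt r).
$$
Since $d\lesssim\eta^2\sqrt r$, the function $w'/\sqrt r$ maps a compact subinterval $K$ onto $[-3,3]$. On $K$, (13) forces $|w|\lesssim d^2/\sqrt r$. Therefore
$$
\sigma-\theta r=\frac{\theta(hwd^2-rw^2)}{d^2+w^2}=O(d^2). \tag{15}
$$
The step is indeed passive on $K$, so Lemma A4 applies to it.

Differentiate (13) on $K$, with $h=w-\beta w_-$. This gives
$$
\dot w'=-(1+O(\eta))\frac{\theta r}{d^2}\dot w+O\big(|\dot w_-|+\sqrt r\,b\big).
$$
By (d), $|\dot w'|\ge r|\dot w|/(2d^2)\ge|\dot w|$. Differentiating (15) gives $|\dot\sigma|\lesssim Gb+\sqrt r\,|\dot w|$. Together these imply
$$
b+|\dot\sigma|/G\lesssim d^2|\dot w'|/G^{3/2}.
$$
By (11), $\sqrt{\lambda/A}\lesssim\sqrt G/r$ and $\lambda/A'\lesssim1/G'$. Hence (14) yields
$$
b'\lesssim\frac G{G'}\Big(b+\frac{|\dot\sigma|}G\Big)\lesssim\frac{d^2}{\sqrt{GG'}}\cdot\frac{|\dot w'|}{\sqrt{G'}}\lesssim\eta^4\frac{|\dot w'|}{\sqrt{G'}} .
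$$
This proves (d) at time $k+1$. Property (c) follows from $|w|\le d/2\lesssim\eta^2\sqrt{r'}$.

**An active step.** By symmetry assume $w>0$. Now (13) gives $0\le\sigma\lesssim d^2$, so the step is active. It also gives
$$
w'=(\beta+\varepsilon)w-\varepsilon\beta w_--\theta r/w+O(d^2/\sqrt r).
$$
Thus $w'<-3\sqrt r$ at $w=\sqrt r/4$, and $w'>\sqrt r$ at $w=2\sqrt r$. Put $K=I_k$.

Differentiate (13), using $w^2\asymp r$, $r/w^2\ge1/4$ and (d). We obtain
$$
|\dot w'|\ge\big(\beta+\theta/4-\varepsilon-O(\eta)\big)|\dot w|\ge1.2|\dot w|,
$$
$$
|\dot\sigma|\lesssim d^2\big(b+|\dot w|/\sqrt r\big)\lesssim\eta^4\sqrt G\,|\dot w| .
$$
By (12) and (14),
$$
b'\le(1.02+O(\eta))\,b+O(|\dot\sigma|/G)\le1.1\,\eta|\dot w|/\sqrt G\le\eta|\dot w'|/\sqrt{G'} .
$$
This proves (d) at time $k+1$. Property (c) follows from $r'\ge\beta r$.

**The next interval.** In both cases $w'/d'$ takes values below $-1/2$ and above $1/2$ on $K$. This gives $I_{k+1}$ when the next step is to be passive.

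If the next step is to be active, the current step lies in a block. Then $r'\le r+G'\le2.1r$, so $2\sqrt{r'}<3\sqrt r$. One of $\pm w'/\sqrt{r'}$ therefore takes values below $1/4$ and above $2$ on $K$. This again gives $I_{k+1}$ and completes the induction.

Choose $s\in\bigcap_kI_k$ and $x_0=(1,P/\lambda,s/\kappa)$. Then $2F(x_0)\le\kappa$. Lemma A4 gives
$$
2F(x_n)\ge E_n\ge\exp\big(-O(1+an/\lambda)\big),\qquad\frac a\lambda=\frac1{\eta^2\kappa^{1/3}T^{2/3}} .\qquad∎
$$

### A.4 Proof of Theorem 1

Fix $\eta$. In the ranges of Lemmas 1, 2 and 3, the quantity $L$ is at most a constant times $\kappa/T$, $\kappa^{1/3}T^{2/3}$ and $T$, respectively. This proves the claim for step (3). The bound $L\ge\kappa^{3/5}$ follows by considering $T\le\kappa^{2/5}$ and $T\ge\kappa^{2/5}$.

Now run step (2) from $\omega x_0$ and divide the iterates and buffers by $\omega$. The rescaled step is (3) multiplied by $(1+\omega\sqrt\theta\rho_k/\delta_k)^{-1}$. Every $\delta_k$ is positive on the undamped orbit. So, for fixed $n$, the rescaled iterates converge to the undamped ones as $\omega\to0$. Halving $c$ finishes the proof. ∎

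## Appendix B. Proof of the upper bound

Here $g_k$ and $v_k$ are again the full vectors. Put $A_k=v_k^THv_k$, $N_k=\|v_k\|^2$ and $E_k=2F(x_k)$. Exact line search gives $g_{k+1}^Tv_k=0$. Hence
$$
t_k=G_k/A_k,\qquad D_k=t_kG_k=t_k^2A_k,\qquad N_k=\beta^2N_{k-1}+G_k .
$$
It suffices to consider indices before termination.

**Proof of Lemma 4.** Let $p=g_k^THv_k/A_k$ and $q=g_{k+1}^THv_k/A_k$. Since $H\preceq I$,
$$
0\le p-q=t_k\|Hv_k\|^2/A_k\le t_k,\qquad|p|\le\sqrt{t_k}.
$$
Direct substitution gives
$$
J_k=G_kA_k(1-p),\qquad G_{k+1}=G_k(1-p-q),\qquad J_{k+1}=\beta G_{k+1}A_k(\beta+q).
$$
Because $G_{k+1}\ge0$, we may bound $\beta+q$ by $1+q$. Thus
$$
J_{k+1}\le\beta G_kA_k\big(1-p-q(p+q)\big).
$$
Now $-q(p+q)\le(p-q)^2/8\le t_k^2/8$, which proves the first claim.

If $t_k\ge1/4$, then $G_k\le4D_k$. Otherwise $p<1/2$, and $G_k^3=G_kA_kD_k\le2J_kD_k$. ∎

**Proof of Theorem 2.** Scaling $H$ does not change the iterates, so assume $\kappa^{-1}I\preceq H\preceq I$.

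Define $V_0=0$ and $V_{k+1}=\sqrt\beta\,(V_k+D_k)$. We claim that $J_k\le V_k^2$. This holds at $k=0$. If it holds at $k$, Lemma 4 gives $G_k\le4(V_k+D_k)$, and then
$$
J_{k+1}\le\beta\big(V_k^2+\tfrac12(V_k+D_k)D_k\big)\le V_{k+1}^2 .
$$
Lemma 4 and the arithmetic-geometric mean inequality now give
$$
G_k\le\max\{4D_k,(2V_k^2D_k)^{1/3}\}\le a^{1/3}V_k+4a^{-2/3}D_k .
$$

Let $\zeta=1/(28U)\le a/4$ and $z=1+\zeta$. For a sequence $Z$ write $[Z]=\sum_{k=0}^nz^kZ_k$. We have $z\sqrt\beta\le1-a/4$ and $z\beta\le1-3a/4$. Summing the recurrences gives, in turn,
$$
[V]\le\frac4a[D],\qquad[G]\le8a^{-2/3}[D],\qquad[N]\le11a^{-5/3}[D]. \tag{16}
$$
Put $Q=E_0+\zeta[E]$. Summation by parts gives $[D]+z^nE_{n+1}\le Q$. Therefore
$$
[D]\le Q,\qquad z^nE_n\le Q. \tag{17}
$$

Let $X_k=x_k^Tv_k$. Then $X_0=E_0$ and
$$
E_k=X_k-\beta X_{k-1}+\beta t_{k-1}N_{k-1}\qquad(k\ge1).
$$
Also $|X_k|\le\sqrt{\kappa E_kN_k}$ and $t_kN_k\le\sqrt{\kappa D_kN_k}$. Multiply the identity by $z^k$ and sum. Using $0\le1-\beta z\le a$ and the Cauchy–Schwarz inequality, we get
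$$
[E]\le\sqrt{\kappa z^nE_n[N]}+a\sqrt{\kappa[E][N]}+\sqrt{\kappa[D][N]} .
$$
The middle term is at most $\frac12[E]+\frac12a^2\kappa[N]$. By (16) and (17),
$$
[E]\le\big(11\kappa a^{1/3}+4\sqrt{11\kappa}\,a^{-5/6}\big)Q\le14\,UQ .
$$
Hence $Q\le E_0+Q/2$. We conclude that $z^nE_n\le Q\le2E_0$. ∎
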